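\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\av}{Avg}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
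\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\title{The Exact Approximation Ratio of Blended Coarse Gradient Descent\\ for a Two-Layer Network with Fixed Output Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blended coarse gradient descent (BCGD) trains a quantized network by moving the float weights a fraction $\rho$ of the way to their quantization before each straight-through step. We determine how close it comes to the best quantized weights for a two-layer network with binary activation, Gaussian input and a teacher that is not quantized. We assume expected coarse gradients, exact projection with a free scale, and a second layer fixed at the teacher's value. As the optimal loss tends to zero, the worst-case ratio of the long-run average loss to the optimal loss is exactly $\sqrt2$ for binary weights and exactly $2/\sqrt{2-\rho}$ at every higher bit-width. This holds for each $\rho\in(0,1]$ and each constant learning rate. The lower bounds come from stable cycles on which every iterate is suboptimal by nearly these factors. For binary weights and nearly binary teachers, no initialization and no schedule of blending parameters and non-summable learning rates gives a last-iterate guarantee better than $\sqrt2$. At $\rho=0$, which is BinaryConnect, the ratio for binary weights is infinite: on some teachers every run has average loss of the order of the square root of the optimum. Finally, we show that BCGD has no finite ratio if the second layer is trained too.
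\end{abstract}

\section{Introduction}

A fully quantized network has discrete weights and piecewise constant activations. The discrete weights are usually trained by BinaryConnect (BC) \cite{bc}, which accumulates in a float vector the gradients evaluated at its quantization. The activations are differentiated through a surrogate, and the resulting direction is called a coarse gradient. Yin, Zhang, Lyu, Osher, Qi and Xin \cite{bcgd} added blending, which pulls the float vector toward its quantization by a fraction $\rho$ in each step. Their method, BCGD, is BC at $\rho=0$ and projected descent at $\rho=1$. They observed gains over BC for binary weights with $\rho$ as small as $10^{-5}$.

\medskip

Two results in \cite{bcgd} support the method. Blending yields sufficient descent when it is used with a true Lipschitz gradient and a small learning rate. Also, for a two-layer network with Gaussian input and float weights, the negative expected coarse gradient is a descent direction; see also \cite{ste}. Neither result treats blending and the coarse gradient together, and neither compares the loss with the quantized optimum.

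Later work on this network fixes the second layer and studies BC. Long, Yin and Xin \cite{long} proved that binary and ternary BC do not converge unless the teacher is quantized, and that they visit the optimum infinitely often if the teacher is within a dimension-dependent distance of a quantized vector. Jeong, Xin and Yin \cite{jeong} gave finite-sample guarantees for binary teachers. For other losses, additive error bounds in terms of the grid spacing are known \cite{li}. Eamaz \cite{eamaz} recently obtained one with a sharp constant for the average loss of a last layer trained on a fixed grid. With sparse vectors in place of quantized ones, the case $\rho=1$ is the population form of binary iterative hard thresholding without normalization \cite{biht}. Mazumdar and Mukherjee \cite{mm} analyzed that algorithm for sparse signals by controlling the drift of the norm, and showed that sign corruptions can make it oscillate forever.

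\medskip

We ask: \emph{how close to the best quantized loss can BCGD be guaranteed to stay, and how does this depend on $\rho$?} To our knowledge, neither a multiplicative guarantee nor a matching lower bound was known. In the model of \cite{bcgd}, with expected coarse gradients, exact projection, and the second layer fixed as in \cite{long,jeong}, we prove the following.

\begin{enumerate}
\item For every $\rho\in(0,1]$ and every constant learning rate, there are stable cycles on which every iterate has loss nearly $\sqrt2$ times the optimum for binary weights, and nearly $2/\sqrt{2-\rho}$ times the optimum at each higher bit-width (Theorem \ref{thm:cycle}).

\item These examples are the worst possible for the long-run average loss, up to a term quadratic in the optimal loss (Theorem \ref{thm:upper}). For the mean squared error of the direction, the factor $4/(2-\rho)$ holds with no remainder, from every initialization, in every dimension, and for every closed symmetric cone of admissible weights.

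\item For binary weights and nearly binary teachers, the loss returns infinitely often to nearly $\sqrt2$ times the optimum or above. This holds from every initialization, under every schedule of blending parameters and non-summable learning rates (Theorem \ref{thm:schedule}).

\item For binary BC with a constant learning rate, the worst-case average loss has the order of the square root of the optimum. The lower bound holds from every initialization (Theorem \ref{thm:bc}).
\end{enumerate}

For binary weights the ratio therefore falls from $\infty$ to $\sqrt2$ as soon as $\rho>0$. For wider weights it increases with $\rho$ on $(0,1]$. Both facts favor a small positive $\rho$ in this model.

\medskip

Section \ref{sec:model} sets up the model and removes the learning rate from the iteration. Section \ref{sec:ratio} determines the ratio. Section \ref{sec:variants} treats schedules, BC, and a trainable second layer. The proofs are in the appendix.

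\bigskip

\noindent{\bf Notations.} Bold letters are vectors or matrices, $\|\cdot\|$ is the Euclidean norm, and $\1_N$ is the all-ones vector in $\R^N$. We write $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$. The angle between nonzero vectors is $\theta(\cdot,\cdot)\in[0,\pi]$. For a real sequence,
$$
\av u_t:=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}u_t .
$$

\section{Full Quantization of a Two-Layer Network}\label{sec:model}

\subsection{Population Loss and Coarse Gradient}

Let $\sigma(x)=1_{\{x>0\}}$, and let $\Z\in\R^{m\times n}$ have i.i.d.\ standard normal entries. The teacher has parameters $\bv^*\ne\0$ and $\|\w^*\|=1$. The population loss is
$$
f(\bv,\w)=\tfrac12\,\E\big(\bv^\top\sigma(\Z\w)-(\bv^*)^\top\sigma(\Z\w^*)\big)^2 .
$$
The expected coarse gradient $\g(\bv,\w)$ is the expectation of the sample gradient in $\w$, with $\sigma'$ replaced by the derivative of ReLU. We quote the following formulas from \cite[Lemmas 1 and 3]{bcgd}, with terms collected. For $\w\neq\0$ and $\theta=\theta(\w,\w^*)$,
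\begin{align}
f(\bv,\w)&=\frac18(\bv-\bv^*)^\top(\I+\1\1^\top)(\bv-\bv^*)+\frac{\bv^\top\bv^*}{2\pi}\,\theta,\label{eq:f}\\
\g(\bv,\w)&=\frac{1}{2\sqrt{2\pi}}\Big(\big[\|\bv\|^2+(\1^\top\bv)^2-(\1^\top\bv)(\1^\top\bv^*)\big]\frac{\w}{\|\w\|}-(\bv^\top\bv^*)\,\w^*\Big).\label{eq:g}
\end{align}
Except in section \ref{sec:second} we fix $\bv=\bv^*$, so that
$$
f(\w)=\frac{\|\bv^*\|^2}{2\pi}\,\theta(\w,\w^*),\qquad
\g(\w)=\kappa\Big(\frac{\w}{\|\w\|}-\w^*\Big),\qquad \kappa:=\frac{\|\bv^*\|^2}{2\sqrt{2\pi}} .
$$

\subsection{Weight Quantization and the Blended Iteration}

Let $\cS=-\cS$ be a nonempty compact set of unit vectors, and let $\Q=\{\delta\q:\delta\ge0,\ \q\in\cS\}$. The $b$-bit weights of \cite{bcgd} form such a cone. It is generated by $\{\pm1\}^n$ for $b=1$, and by $\{0,\pm1,\dots,\pm(2^{b-1}-1)\}^n$ for $b\ge2$. Other examples are sparse vectors, low-rank matrices, and quantizers with one scale per group. Put
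$$
h(\x):=\max_{\q\in\cS}\la\x,\q\ra\in[0,\|\x\|].
$$
The projections of $\x$ onto $\Q$ are the vectors $h(\x)\q$ with $\q$ a maximizer. With float weights $\x^t$ and learning rate $\eta>0$, BCGD reads
\begin{equation}\label{eq:bcgd}
\begin{cases}
\q^t\in\arg\max_{\q\in\cS}\la\x^t,\q\ra,\qquad \w^t=h(\x^t)\,\q^t,\\
\x^{t+1}=(1-\rho)\x^t+\rho\,\w^t-\eta\kappa(\q^t-\w^*).
\end{cases}
\end{equation}
A \emph{run} is any sequence obeying (\ref{eq:bcgd}), with any initialization and any tie-breaking. If $\w^t=\0$, we evaluate $f$ and $\g$ at $\q^t$. This convention only adds to the runs with nonzero weights, and the cycles in Theorem \ref{thm:cycle} do not use it.

Let $\p\in\cS$ be a direction closest to $\w^*$, and define
$$
e(\q):=1-\la\w^*,\q\ra=\tfrac12\|\q-\w^*\|^2,\qquad e_t:=e(\q^t),\qquad\theta_t:=\theta(\q^t,\w^*),
$$
$$
\eps:=\|\p-\w^*\|,\qquad e_*:=e(\p)=\eps^2/2,\qquad \theta_*:=\theta(\p,\w^*),\qquad f_*:=f(\p).
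$$
Then $f_*$ is the optimal quantized loss, and $f(\w^t)/f_*=\theta_t/\theta_*$. Except in section \ref{sec:second} we assume $\w^*\notin\Q$, that is, $\eps>0$.

Taking the inner product of (\ref{eq:bcgd}) with $\q^t$ gives
\begin{equation}\label{eq:radial}
\la\x^{t+1},\q^t\ra=h(\x^t)-\eta\kappa\,e_t .
\end{equation}
So the scale of $\w^t$ loses at least $\eta\kappa e_*$ in each step that keeps the same direction. Since the scale is nonnegative, the direction changes infinitely often.

\begin{rem}
For finite $\cS$, no run with nonzero weights satisfies a sufficient descent inequality $f(\w^{t+1})\le f(\w^t)-c\|\w^{t+1}-\w^t\|^2$ with $c>0$ for all large $t$, however small $\eta/\rho$ is. Indeed, $f$ takes finitely many values on $\Q$, so $\w^t$ would eventually be constant.
\end{rem}

For $\rho>0$ the learning rate only sets the unit in which $\x^t$ is measured. The next lemma removes it. For $\rho=1$, the recursion is the population identity used in \cite[Section 3]{mm}.

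\begin{lem}\label{lem:reduce}
Let $\rho\in(0,1]$, and put $\z^t=\frac{\rho}{\eta\kappa}\x^t$, $\bd^t=\w^*-\z^t$ and $\lambda_t=1-h(\z^t)$. Then
\begin{equation}\label{eq:d}
\bd^{t+1}=(1-\rho)\bd^t+\rho\lambda_t\q^t,\qquad
\lambda_t=e_t+\la\bd^t,\q^t\ra=\min_{\q\in\cS}\big(e(\q)+\la\bd^t,\q\ra\big).
\end{equation}
In particular,
\begin{equation}\label{eq:lambda}
e_t-\|\bd^t\|\le\lambda_t\le\min\{1,\ e_*+\la\bd^t,\p\ra\}.
\end{equation}
Moreover, each run has a time $t_0$ such that $\|\bd^t\|\le1$ for all $t\ge t_0$.
\end{lem}

\section{Analysis of the Approximation Ratio}\label{sec:ratio}

\subsection{Amortized Descent and Upper Bounds}

The loss can increase, and single iterates can be far from the teacher. We charge these increases to a potential.

\begin{lem}\label{lem:potential}
Let $\rho\in(0,1]$, $\gamma=\frac{2\rho}{2-\rho}$ and $V(\bd)=\|\bd\|+\gamma\la\bd,\p\ra_+$. If $\|\bd^t\|\le1$, then
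$$
\rho\,e_t+V(\bd^{t+1})-V(\bd^t)\le\rho\,(2+\gamma)\,e_*=\frac{4\rho}{2-\rho}\,e_* .
$$
\end{lem}

\begin{thm}\label{thm:upper}
Let $\Q$ be any cone as above, $\w^*\notin\Q$, $\rho\in(0,1]$ and $\eta>0$. Every run satisfies
\begin{equation}\label{eq:upper}
\av\|\q^t-\w^*\|^2\le\frac{4}{2-\rho}\,\eps^2
\qquad\text{and}\qquad
\av\theta_t\le\frac{2}{\sqrt{2-\rho}}\,\theta_*+2\theta_*^2 .
\end{equation}
For binary weights, every run also satisfies
\begin{equation}\label{eq:upperbin}
\av\theta_t\le\sqrt2\,\theta_*+45\,\theta_*^2 .
\end{equation}
\end{thm}

\subsection{Stable Cycles and Lower Bounds}

The leading constants in Theorem \ref{thm:upper} cannot be lowered. Set
$$
C_1(\rho):=\sqrt2,\qquad C_b(\rho):=\frac{2}{\sqrt{2-\rho}}\quad(b\ge2).
$$

\begin{thm}\label{thm:cycle}
Fix a bit-width $b\ge1$, and let $\rho\in(0,1]$, $C<C_b(\rho)$ and $\tau>0$. There are a dimension $n$ and a teacher with $0<\theta_*\le\tau$ that have the following property. For every $\eta>0$ there is a nonempty open set of initializations from which $\{\q^t\}$ is periodic, $\w^t\ne\0$, and
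$$
f(\w^t)\ge C f_*\qquad\text{for all }t\ge0 .
$$
\end{thm}

On these runs, selecting the best iterate does not help. For $b=1$, several weights take turns having the wrong sign. For $b\ge2$, a weight whose teacher value is zero alternates between the levels $+1$ and $-1$, so that its error changes sign. A binary weight can err in only one direction, which explains the smaller constant.

Define the approximation ratio for $b$-bit weights by
$$
R_b(\rho):=\lim_{\tau\downarrow0}\ \sup\ \frac{\av f(\w^t)}{f_*},
$$
where the supremum is over all dimensions, all teachers with $0<\theta_*\le\tau$, and all runs with a given learning rate. Theorems \ref{thm:upper} and \ref{thm:cycle} give our main result.

\begin{cor}
For every $\rho\in(0,1]$ and every $\eta>0$,
$$
R_1(\rho)=\sqrt2,\qquad R_b(\rho)=\frac{2}{\sqrt{2-\rho}}\quad\text{for all }b\ge2 .
$$
\end{cor}

\section{Analysis of Related Training Schemes}\label{sec:variants}

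\subsection{Varying Learning Rates and Blending Parameters}

The cycles above need suitable initializations and constant parameters. For binary weights, a lower bound on the last iterate holds without either restriction.

\begin{thm}\label{thm:schedule}
Consider binary weights and a teacher with $a:=\sqrt n\min_i|w_i^*|\in(0,1)$. In (\ref{eq:bcgd}), allow any $\rho_t\in[0,1]$ and $\eta_t>0$ with $\sum_t\eta_t=\infty$, possibly chosen adaptively. Then every run satisfies
$$
\limsup_{t\to\infty}f(\w^t)\ge\sqrt{\frac{2}{2-a}}\;f_* .
$$
If $\eta_t$ is constant, then also
$$
\liminf_{T\to\infty}\frac1T\sum_{t<T}\|\q^t-\w^*\|^2\ge\frac{2}{2-a}\,\eps^2 .
$$
\end{thm}

In every dimension $n\ge2$, one can take $a$ arbitrarily close to $1$. The theorem covers a warm start at the teacher itself. For constant parameters with $\rho>0$, it combines with (\ref{eq:upper}) to place the mean squared error of every run between $\frac{2}{2-a}\eps^2$ and $\frac4{2-\rho}\eps^2$. Both factors tend to $2$ as $a\to1$ and $\rho\to0$.

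\begin{rem}\label{rem:summable}
The hypothesis $\sum_t\eta_t=\infty$ cannot be dropped. If $\x^0\neq\0$, $\rho_t=1$ and $\eta_t\kappa=h(\x^t)$, then $\x^{t+1}=h(\x^t)\w^*$. Every later iterate is optimal, and $\eta_t$ decays geometrically. Our lower bounds thus concern the algorithm, and do not say that the problem is hard.
\end{rem}

\subsection{BinaryConnect}

Without blending, there is no constant ratio for binary weights.

\begin{thm}\label{thm:bc}
Let $\rho=0$ and let the learning rate be constant. For every cone $\Q$, every run satisfies $\av\theta_t\le\sqrt{2\theta_*}+\theta_*$. Conversely, for binary weights and any $c<1$ and $\tau>0$, there are a dimension $n$ and a teacher with $0<\theta_*\le\tau$ such that, for every $\eta>0$, every run satisfies
$$
\liminf_{T\to\infty}\frac1T\sum_{t<T}\theta_t\ge c\sqrt{\theta_*}.
$$
In particular, $R_1(0)=\infty$.
\end{thm}

On the same teachers, every $\rho\in(0,1]$ gives $\av\theta_t\le\sqrt2\,\theta_*+45\,\theta_*^2$. The advantage of blending here is in the loss that is sustained, and training BC for longer does not remove it.

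\subsection{A Trainable Second Layer}\label{sec:second}

The analysis of float weights in \cite{bcgd} trains both layers. The corresponding quantized iteration is
\begin{equation}\label{eq:joint}
\bv^{t+1}=\bv^t-\eta\frac{\partial f}{\partial\bv}(\bv^t,\w^t),\qquad
\x^{t+1}=(1-\rho)\x^t+\rho\,\w^t-\eta\,\g(\bv^t,\w^t).
\end{equation}
Theorem \ref{thm:upper} does not extend to it. Once $\bv$ has adapted to a wrong direction at an acute angle to $\w^*$, the radial drift in (\ref{eq:radial}) changes sign and the scale grows.

\begin{prop}\label{prop:second}
Let $\cS$ be finite, let $\rho\in(0,1]$, and let $\w^*$ be any unit vector, possibly in $\Q$. For each $\q\in\cS$ with $0<\theta(\q,\w^*)<\pi/2$ there is $\bv^0$ with $f(\bv^0,\q)>0$ such that, for all sufficiently small $\eta$, iteration (\ref{eq:joint}) from $(\bv^0,\x^0)=(\bv^0,\q)$ has $\bv^t=\bv^0$ and $\q^t=\q$ for all $t$.
\end{prop}

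When $\w^*\in\Q$ the optimal loss is zero, so (\ref{eq:joint}) has no finite approximation ratio.

\section{Concluding Remarks}

For the two-layer Gaussian model with a fixed second layer, we found the worst-case long-run ratio of BCGD, in the limit of small optimal loss, at every bit-width and every positive blending parameter. Sufficient descent fails once the coarse gradient is used, but an amortized inequality holds in its place, and explicit cycles show that its constant is optimal. All of this assumes expected coarse gradients, exact projection, and no renormalization of the float weights. We have not treated mini-batch noise, momentum, or deeper networks.

\section*{Appendix}

\subsection*{A. Additional Preliminaries}

The following lemma builds periodic runs from a symmetry. They are vector analogues of the limit cycles of a $\Sigma$-$\Delta$ modulator with a leaky integrator \cite{feely}. Here the amplitude $\lambda$ is not a given parameter, and has to be consistent with the orbit.

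\begin{lem}\label{lem:cycle}
Let $\cS$ be finite, $\rho\in(0,1]$ and $k\ge2$. Let $\bP$ be an orthogonal matrix with $\bP^k=\I$, $\bP\cS=\cS$ and $\bP\w^*=\w^*$, and let $\q\in\cS$ satisfy $\bP\q\ne\q$. With $0^0=1$, put
$$
\omega_j=\frac{\rho(1-\rho)^{j-1}}{1-(1-\rho)^k},\qquad
\bar\q=\sum_{j=1}^k\omega_j\bP^{-j}\q,\qquad
\lambda=\frac{e(\q)}{1-\la\bar\q,\q\ra},\qquad \z=\w^*-\lambda\bar\q .
$$
Suppose that $\q$ is the unique maximizer of $\la\z,\cdot\ra$ on $\cS$. Then for every $\eta>0$ there is a nonempty open set of initializations from which $\q^t=\bP^t\q$, $\w^t\ne\0$ and $\theta_t=\theta(\q,\w^*)$ for all $t$.
\end{lem}

\begin{proof}
The $\omega_j$ are nonnegative, sum to $1$, and $\omega_1>0$. Hence $\la\bar\q,\q\ra<1$, and $\lambda$ is well defined. Start from $\z^0=\z$, so that $\bd^0=\lambda\bar\q$ and $\q^0=\q$. By (\ref{eq:d}), $\lambda_0=e(\q)+\lambda\la\bar\q,\q\ra=\lambda$. Since $(1-\rho)\omega_j=\omega_{j+1}$ for $j<k$ and $(1-\rho)\omega_k+\rho=\omega_1$, we have $(1-\rho)\bar\q+\rho\q=\bP\bar\q$. Thus $\z^1=\bP\z$, and by symmetry $\z^t=\bP^t\z$.

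As $\cS$ is finite, $\q$ remains the unique maximizer on an open ball $U$ centered at $\z$. Then $\bP^t\q$ is the unique maximizer on $\bP^tU$, and $h>0$ there because $\cS=-\cS$. On $\bP^tU$ the update of $\z^t$ is affine, with linear part $(1-\rho)\I+\rho(\bP^t\q)(\bP^t\q)^\top$ of norm $1$. It therefore maps $\bP^tU$ into $\bP^{t+1}U$. The set $\frac{\eta\kappa}{\rho}U$ has the required property, and the angle is constant because $\bP$ fixes $\w^*$.
\end{proof}

\subsection*{B. Proofs}

When we consider a single step, we drop the index $t$ and mark time $t+1$ by a prime.

\begin{proof}[{\bf Proof of Lemma \ref{lem:reduce}}]
By the homogeneity of $h$, (\ref{eq:bcgd}) becomes
\begin{equation}\label{eq:z}
\z'=(1-\rho)\z+\rho(\w^*-\lambda\q).
\end{equation}
Subtracting this from $\w^*$ gives the recursion for $\bd$. The formula for $\lambda$ follows from $1-\la\z,\tilde\q\ra=e(\tilde\q)+\la\bd,\tilde\q\ra$ for $\tilde\q\in\cS$. Together with $h\ge0$ it gives (\ref{eq:lambda}).

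If $\|\bd\|\le1$, then $|\lambda|\le1$ by (\ref{eq:lambda}), and so $\|\bd'\|\le1$. Suppose that $\|\bd\|>1$. Then $|\lambda|\le\max\{1,\|\bd\|-e_*\}\le\|\bd\|$. For $\rho=1$ we have $\|\bd'\|=|\lambda|$, so the unit ball is reached in finitely many steps. For $\rho<1$ we use $\|\lambda\q-\bd\|\ge\la\lambda\q-\bd,\q\ra=e\ge e_*$ to get
$$
\|\bd'\|^2=(1-\rho)\|\bd\|^2+\rho\lambda^2-\rho(1-\rho)\|\lambda\q-\bd\|^2\le\|\bd\|^2-\rho(1-\rho)e_*^2 ,
$$
with the same conclusion.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:potential}}]
Write $a=\la\bd,\p\ra$ and $c=\la\bd,\q\ra$, so that $e=\lambda-c$.

\medskip\noindent\emph{Case $\lambda<0$.} By (\ref{eq:lambda}), $|\lambda|\le\|\bd\|-e$, and hence $\|\bd'\|\le\|\bd\|-\rho e$. Since $\|\bd\|\le1$, we also have $\la\w^*,\q\ra=1-e\ge|\lambda|$. Therefore $\la\p,\q\ra\ge|\lambda|-\eps$, and $\lambda\la\p,\q\ra\le|\lambda|(\eps-|\lambda|)\le\eps^2/4=e_*/2$. It follows that
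\begin{equation}\label{eq:negative}
a'_+\le a_++\rho e_*/2 .
\end{equation}
Thus $\rho e+V(\bd')-V(\bd)\le\rho\gamma e_*/2$, which suffices.

\medskip\noindent\emph{Case $\lambda\ge0$.} For $\mu\ge0$ define
$$
\Phi(\mu)=\rho(\mu-c)+V\big((1-\rho)\bd+\rho\mu\q\big)-V(\bd).
$$
We must bound $\Phi(\lambda)$. The function $\Phi$ is convex and $\rho(2+\gamma)$-Lipschitz, and $0\le\lambda\le a_++e_*$ by (\ref{eq:lambda}). It is therefore enough to show that $\Phi\le0$ at the two endpoints of $[0,a_+]$. At the left endpoint, $\Phi(0)=-\rho(c+V(\bd))\le0$.

It remains to prove $\Phi(a)\le0$ when $a>0$. We do so for arbitrary $\bd$ and arbitrary unit vectors $\p,\q$. The inequality is homogeneous in $\bd$, so assume $\|\bd\|=1$. Then $0<a\le1$. Put
$$
\y=(1-\rho)\bd+\rho a\q,\qquad r=1-\rho+\rho a\in(0,1],\qquad \zeta=\frac{(1-\rho)a}{r}\in[0,1],\qquad B=1-\zeta .
$$
We have $\|\y\|^2=r^2-2\rho(1-\rho)a(1-c)$, and so $\|\y\|\le\frac{\|\y\|^2+r^2}{2r}=r-\rho\zeta(1-c)$. Consequently
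\begin{equation}\label{eq:phi}
\frac{\Phi(a)}{\rho}\le B(1-c)-2(1-a)+\frac\gamma\rho\big(\la\y,\p\ra_+-a\big).
\end{equation}
If $\la\y,\p\ra\le0$, then by $1-c\le2$ the right side is at most
$$
2a-2\zeta-\frac{2a}{2-\rho}=2a(1-\rho)\Big(\frac1{2-\rho}-\frac1r\Big)\le0 .
$$
If $\la\y,\p\ra>0$, then $\la\y,\p\ra_+-a=-\rho a(1-\la\q,\p\ra)$, and the right side of (\ref{eq:phi}) equals
$$
\la\gamma a\p-B\bd,\q\ra-M,\qquad\text{where } M:=2(1-a)+\gamma a-B .
$$
We show that $\|\gamma a\p-B\bd\|\le M$. Using $2+\gamma a=\frac{2(1+r)}{2-\rho}$ and $2-\gamma=\frac{4(1-\rho)}{2-\rho}$, we find
$$
H:=2(\gamma a-B)+2(1-a)-\gamma aB=(2+\gamma a)\zeta-(2-\gamma)a=\frac{2\zeta(1-r)}{2-\rho}\ge0 .
$$
Hence $2M=H+2(1-a)+\gamma aB\ge0$. Finally, $\|\gamma a\p-B\bd\|^2=(\gamma a-B)^2+2\gamma aB(1-a)$, so
$$
M^2-\|\gamma a\p-B\bd\|^2=2(1-a)H\ge0 .
$$
This proves $\Phi(a)\le0$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:upper}}]
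Let $s_t=\|\q^t-\w^*\|=\sqrt{2e_t}$. Summing Lemma \ref{lem:potential} over $t\ge t_0$ and using $V\ge0$ gives
\begin{equation}\label{eq:ms}
\av s_t^2\le\frac{4\eps^2}{2-\rho}\le4\eps^2 .
\end{equation}
Since $x\le\arcsin x\le x+x^2$ on $[0,1]$, we have $\eps\le\theta_*$ and $\theta_t=2\arcsin(s_t/2)\le s_t+s_t^2/2$. Thus
\begin{equation}\label{eq:angle}
\av\theta_t\le\av s_t+2\eps^2 ,
\end{equation}
and the Cauchy--Schwarz inequality completes the proof of (\ref{eq:upper}).

Now let $\cS=\{\pm n^{-1/2}\}^n$. We may assume $\eps\le1/2$, since otherwise the right side of (\ref{eq:upperbin}) exceeds $\pi$. Consider only $t>t_0$, and put
$$
a_t=\la\bd^t,\p\ra,\qquad u_t=1-\la\q^t,\p\ra=\tfrac12\|\q^t-\p\|^2\le2s_t^2,\qquad \Lambda_t=\sqrt n\,\|\bd^t\|_\infty .
$$

\emph{Step 1: the cost of wrong signs.} For binary directions, $\|\p-\q^t\|_1=\sqrt n\,u_t$. By (\ref{eq:d}),
$$
e_t\le e_*+\la\bd^t,\p-\q^t\ra\le e_*+\Lambda_tu_t .
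$$
Let $X_t=\Lambda_t-|\lambda_t|+e_*$. By (\ref{eq:lambda}), $|\lambda_t|\le\|\bd^t\|+e_*\le\Lambda_t+e_*$, so $X_t\ge0$. Also
$\Lambda_{t+1}\le(1-\rho)\Lambda_t+\rho|\lambda_t|=\Lambda_t+\rho(e_*-X_t)$. We obtain
\begin{equation}\label{eq:X}
\av X_t\le e_*,\qquad s_t^2\le2\big(e_*+|\lambda_t|u_t\big)+4X_ts_t^2 .
\end{equation}

\emph{Step 2: a second potential.} Define the disjoint sets of times
$$
\mathcal A=\{t:\lambda_t\ge0,\ s_t\le1/2\},\qquad \mathcal B=\{t:\lambda_{t-1}<0,\ \lambda_t<0\},
$$
and let $W_t=(a_t)_++(\lambda_t)_-$. We claim that
\begin{equation}\label{eq:W}
W_{t+1}-W_t\le\rho\big(e_*-\lambda_tu_t1_{\{t\in\mathcal A\}}-e_{t+1}1_{\{t+1\in\mathcal B\}}\big).
\end{equation}
If $\lambda<0$, then (\ref{eq:d}) gives
$$
\lambda'=(1-\rho)\big(e'+\la\bd,\q'\ra\big)+\rho\big(e'+\lambda\la\q,\q'\ra\big)\ge\lambda+\rho e' .
$$
So $\lambda'_-\le\lambda_--\rho e'1_{\{\lambda'<0\}}$, and (\ref{eq:W}) follows from (\ref{eq:negative}).

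Suppose that $\lambda\ge0$, so that $t+1\notin\mathcal B$. From $\lambda\le a+e_*$ we get both
$$
a'=a+\rho(\lambda-a)-\rho\lambda u\le a_++\rho e_*-\rho\lambda u
\qquad\text{and}\qquad
0\le a_++\rho e_*-\rho\lambda .
$$
Hence $a'_+\le a_++\rho e_*-\rho\lambda\min\{u,1\}$. Next, $h(\z)\le1$, and $\|\w^*-\lambda\q\|\le1-\lambda+\lambda s$ because $\lambda\in[0,1]$. By (\ref{eq:z}) and the convexity of $h$,
\begin{equation}\label{eq:overshoot}
\lambda'_-=(h(\z')-1)_+\le\rho\lambda(s-1)_+ .
\end{equation}
We always have $(s-1)_+\le\min\{u,1\}$. Indeed $s\le2$, and for $s>1$ we have $u\ge\frac12(s-\frac12)^2\ge s-1$. This proves (\ref{eq:W}) for $t\notin\mathcal A$. For $t\in\mathcal A$ we have $(s-1)_+=0$ and $u\le1/2$, and (\ref{eq:W}) again follows.

\emph{Step 3: averaging.} Let $G_t=e_*+\lambda_tu_t1_{\{t\in\mathcal A\}}+e_t1_{\{t\in\mathcal B\}}$. Summing (\ref{eq:W}) gives $\av G_t\le2e_*=\eps^2$. For $t\in\mathcal A\cup\mathcal B$ we have $s_t\le\sqrt{2G_t}+2s_t\sqrt{X_t}$, by (\ref{eq:X}) on $\mathcal A$ and directly on $\mathcal B$. At any other time, either $s_t>1/2$ or $\lambda_t<0\le\lambda_{t-1}$. The latter forces $s_{t-1}>1$ by (\ref{eq:overshoot}). Since $s_t\le2$, for all $t>t_0$ we have
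$$
s_t\le\sqrt{2G_t}+2s_t\sqrt{X_t}+2\big(4s_t^2+s_{t-1}^2\big).
$$
By Cauchy--Schwarz, (\ref{eq:ms}) and (\ref{eq:X}), we get $\av s_t\le\sqrt2\,\eps+2\sqrt2\,\eps^2+40\eps^2$. Now (\ref{eq:angle}) gives (\ref{eq:upperbin}).
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:cycle}}]
In both cases we apply Lemma \ref{lem:cycle}, and let $N\to\infty$ with the other parameters fixed.

\medskip\noindent\emph{Case $b=1$.} For $k\ge2$ let $m_j=1-2\omega_j$, so that $\sum_{j=1}^km_j=k-2$. We choose $k$ and $\beta\in(0,1)$ with
\begin{equation}\label{eq:beta}
\max_{j<k}m_j<\beta<m_k\le1,\qquad k(1-\beta)^2<4 .
\end{equation}
This can be done with $\beta$ arbitrarily close to $1$. If $\rho=1$, take $k=2$, for which $(m_1,m_2)=(-1,1)$. If $\rho<1$, take $k$ large: the $m_j$ are strictly increasing, and $1-m_{k-1}$ decays exponentially in $k$.

By (\ref{eq:beta}) and the intermediate value theorem, there is $\mu\in(0,1)$ with
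$$
k(1-\beta\mu)^2=4\mu(1+m_k-\beta).
$$
Let $n=N+k$, and let $\w^*$ be the normalization of $(\1_N,\beta\mu\1_k)$. Then $\w^*\notin\Q$ and $\p=\1_n/\sqrt n$. Let $\q$ be $\p$ with its last sign reversed. Let $\bP$ shift the last $k$ coordinates cyclically, so that $\bP^{-j}\q$ has its negative entry at position $N+j$ for $1\le j\le k$. Then
$$
\sqrt n\,\bar\q=(\1_N,m_1,\dots,m_k),\qquad n\big(1-\la\bar\q,\q\ra\big)=2(1+m_k).
$$
Expanding $\la\w^*,\p\ra=(N+k\beta\mu)/\sqrt{n(N+k\beta^2\mu^2)}$ gives
$$
ne_*\to\tfrac k2(1-\beta\mu)^2=2\mu(1+m_k-\beta).
$$
Also $n(e(\q)-e_*)\to2\beta\mu$. Thus $ne(\q)\to2\mu(1+m_k)$, and $\lambda\to\mu$.

The first $N$ entries of $\sqrt n\,\z$ are equal and tend to $1-\mu>0$. Entry $N+j$ tends to $\mu(\beta-m_j)$, which is positive for $j<k$ and negative for $j=k$. So $\q$ is the unique maximizer of $\la\z,\cdot\ra$ for large $N$, and Lemma \ref{lem:cycle} applies. We have $\theta_*\to0$ and
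$$
\frac{\theta(\q,\w^*)}{\theta_*}\to\sqrt{\frac{1+m_k}{1+m_k-\beta}} .
$$
As $\beta<m_k\le1$, the right side tends to $\sqrt2$ when $\beta\to1$.

\medskip\noindent\emph{Case $b\ge2$.} Let $K=2^{b-1}-1$, $n=2N+1$ and $A=K^2N$. Fix $\beta>0$ with $\frac{2-\rho}{2+\rho}<\beta^2<1$, and set
$$
\w^*=\frac{(K\1_N,\ 0,\ \beta N^{-1/2}\1_N)}{\sqrt{A+\beta^2}},\qquad
\bc=(K\1_N,\ 1,\ \0),\qquad \q=\frac{\bc}{\sqrt{A+1}} .
$$
The ratio of the smaller nonzero entries of $\w^*$ to the larger ones is below $1/K$, so $\w^*\notin\Q$. Let $k=2$, and let $\bP$ reverse the sign of coordinate $N+1$. Then
$$
\bar\q=\frac{\big(K\1_N,\ -\frac{\rho}{2-\rho},\ \0\big)}{\sqrt{A+1}},\qquad
1-\la\bar\q,\q\ra=\frac{2}{(2-\rho)(A+1)},\qquad
A\,e(\q)\to\frac{1+\beta^2}{2}.
$$
It follows that
$$
\lambda\to\mu:=\frac{(2-\rho)(1+\beta^2)}{4}\in\Big(\frac{2-\rho}{2+\rho},\ \frac{2-\rho}{2}\Big).
$$
Since $\mu<1$, for large $N$ the vector $\z$ is a positive multiple of $\y=(K\1_N,\ \xi_N,\ \nu_NN^{-1/2}\1_N)$, where
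$$
\xi_N\to\frac{\rho\mu}{(2-\rho)(1-\mu)}\in\Big(\frac12,1\Big),\qquad \nu_N\to\frac{\beta}{1-\mu}.
$$

We check that $\q$ is the unique maximizer of $\la\y,\cdot\ra$ for large $N$. Let $\delta\tilde\bc$ be any projection of $\y$ onto $\Q$, with $\delta\ge0$ and $\tilde\bc\in\{0,\pm1,\dots,\pm K\}^n$. Then
\begin{equation}\label{eq:compare}
\|\y-\delta\tilde\bc\|^2\le\|\y-\bc\|^2=(1-\xi_N)^2+\nu_N^2=O(1).
\end{equation}
By optimality, each $\delta\tilde c_i$ is a level nearest to $y_i$. The first $N$ coordinates thus have errors of equal size, and (\ref{eq:compare}) gives $\delta\tilde c_i=K+O(N^{-1/2})$ for $i\le N$. For large $N$ these $\tilde c_i$ therefore equal a common integer $j\in\{1,\dots,K\}$, and $\delta=K/j+O(N^{-1/2})$. In particular $\delta\ge1-o(1)$, so the last $N$ entries of $\tilde\bc$ vanish and contribute $\nu_N^2$ to the left side of (\ref{eq:compare}). Hence
$$
|\xi_N-\delta\tilde c_{N+1}|\le1-\xi_N .
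$$
If $j<K$, then $\delta>1$ for large $N$, and the left side is at least $\min\{\xi_N,\delta-\xi_N\}>1-\xi_N$, a contradiction. So $j=K$ and $\delta\to1$, which forces $\tilde c_{N+1}=1$. Thus $\tilde\bc=\bc$, and Lemma \ref{lem:cycle} applies.

We have $\sqrt A\,\theta(\q,\w^*)\to\sqrt{1+\beta^2}$. The quantized vector $(K\1_N,0,\0)$ shows that $\theta_*\le\beta/\sqrt A\to0$. Therefore
$$
\liminf_{N\to\infty}\frac{\theta(\q,\w^*)}{\theta_*}\ge\sqrt{1+\beta^{-2}},
$$
and the right side tends to $2/\sqrt{2-\rho}$ as $\beta^2\downarrow\frac{2-\rho}{2+\rho}$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:schedule}}]
After reflecting coordinates, we may assume that $w_i^*\ge a/\sqrt n$ for all $i$. Then
$$
E_t:=e_t-e_*=\frac{2}{\sqrt n}\sum_{i:\,q_i^t<0}w_i^* .
$$
Let $F_t=\{i:q_i^{t+1}\ne q_i^t\}$. Identity (\ref{eq:radial}) holds for varying parameters, and gives
$$
h(\x^{t+1})=h(\x^t)-\eta_t\kappa e_t+\frac2{\sqrt n}\sum_{i\in F_t}|x_i^{t+1}| .
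$$
The number $(1-\rho_t)x_i^t+\rho_tw_i^t$ is zero or has the sign of $q_i^t$. For $i\in F_t$, the number $x_i^{t+1}$ is zero or has the opposite sign. Hence, for $i\in F_t$,
$$
|x_i^{t+1}|\le\eta_t\kappa\big(n^{-1/2}-\operatorname{sign}(q_i^t)\,w_i^*\big)\le
\begin{cases}
\eta_t\kappa\,(a^{-1}+1)\,w_i^* & \text{if }q_i^t<0,\\
\eta_t\kappa\,(a^{-1}-1)\,w_i^* & \text{if }q_i^{t+1}<0.
\end{cases}
$$
Substituting these bounds and $e_t=e_*+E_t$, we obtain
\begin{equation}\label{eq:budget}
h(\x^{t+1})\le h(\x^t)-\frac{\eta_t\kappa}{a}\big(ae_*-E_t-(1-a)E_{t+1}\big).
\end{equation}
Since $h\ge0$ and $\sum_t\eta_t=\infty$, it follows that $\limsup_tE_t\ge\frac{a}{2-a}e_*$. Equivalently, $\limsup_te_t\ge\frac2{2-a}e_*$. The function $s\mapsto2\arcsin(s/2)$ is convex and vanishes at $0$, so $\theta_t/\theta_*\ge\sqrt{e_t/e_*}$. This proves the first claim. For a constant learning rate, sum (\ref{eq:budget}) over $t<T$ and divide by $T$. As $E_t$ is bounded, $\liminf_T\frac1T\sum_{t<T}E_t\ge\frac a{2-a}e_*$, which is the second claim.
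\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:bc}}]
Rescaling $\x^t$, we may assume $\eta\kappa=1$, so that $\x'=\x+\w^*-\q$. This is the herding recursion \cite{welling}, and the upper bound uses the usual perceptron estimate. Since $\la\x,\w^*-\q\ra\le\la\x,\w^*-\p\ra\le\eps\|\x\|$, we have $\|\x'\|^2\le(\|\x\|+\eps)^2+4$. By induction, $\|\x^T\|\le\|\x^0\|+\eps T+2\sqrt T$. As $\sum_{t<T}e_t=\la\x^T-\x^0,\w^*\ra$, the distances $s_t=\|\q^t-\w^*\|$ satisfy $\av s_t^2\le2\eps$. The upper bound follows from $\theta_t\le s_t+s_t^2/2$ and $\eps\le\theta_*$.

For the lower bound we count how often each weight has the wrong sign, as in \cite{nagel,jeong}. We also need to keep different weights from erring at the same times. Let $\delta>0$ be small, $k=\lceil\delta^{-2}\rceil$ and $n=2k$. Choose $\phi_1,\dots,\phi_k\in(\delta/2-\delta^2,\delta/2)$ so that $1,\phi_1,\dots,\phi_k$ are linearly independent over the rationals. Set $\sqrt n\,w_i^*=1-2\phi_i$ for $i\le k$ and $\sqrt n\,w_i^*=\chi$ for $i>k$, where $\chi>1$ is fixed by $\|\w^*\|=1$. Then $\chi=1+\delta+O(\delta^2)$, and both $\eps$ and $\theta_*$ equal $\delta+O(\delta^2)$.

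Let $y_i^t=\sqrt n\,x_i^t/2$. For $i>k$, this number grows by at least $(\chi-1)/2$ per step, so $q_i^t>0$ eventually. For $i\le k$,
$$
y_i^{t+1}=y_i^t-\phi_i+1_{\{q_i^t<0\}} .
$$
Thus $y_i^t$ enters $[-\phi_i,1-\phi_i]$ in finite time and stays there, and $y_i^t\equiv y_i^0-t\phi_i\pmod 1$. As $\phi_i$ is irrational, each of the residues $0$ and $-\phi_i$ occurs at most once. For all large $t$, therefore, $q_i^t<0$ exactly when the fractional part of $y_i^0-t\phi_i$ lies in $(1-\phi_i,1)$.

By Weyl's theorem \cite[Chapter 1, Section 6]{kn}, the rational independence implies that the sequence $t(\phi_1,\dots,\phi_k)$ is equidistributed modulo $\mathbb Z^k$. So is every translate of its negative. Whatever $\x^0$ is, the empirical distribution of $(1_{\{q_i^t<0\}})_{i\le k}$ over time thus converges to the law of independent Bernoulli variables $B_i$ with means $\phi_i$. Consequently
$$
\frac1T\sum_{t<T}s_t\to\E\sqrt Y,\qquad Y:=\eps^2+\frac4n\sum_{i=1}^k(1-2\phi_i)B_i .
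$$
Here $\E Y=\delta+O(\delta^2)$ and $\operatorname{Var}Y\le2\delta/k\le2\delta^3$. Chebyshev's inequality gives $\E\sqrt Y\ge(1-o(1))\sqrt\delta$ as $\delta\to0$. Since $\theta_t\ge s_t$, any sufficiently small $\delta$ proves the claim.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:second}}]
Let $\theta=\theta(\q,\w^*)$ and
$$
\bv^0=(\I+\1\1^\top)^{-1}\Big(\big(1-\tfrac{2\theta}{\pi}\big)\I+\1\1^\top\Big)\bv^* .
$$
By (\ref{eq:f}), $\frac{\partial f}{\partial\bv}(\bv^0,\q)=\0$. The two matrices above commute and are positive definite, so $\kappa_0:=(\bv^0)^\top\bv^*/(2\sqrt{2\pi})>0$. Hence $f(\bv^0,\q)>0$ by (\ref{eq:f}). The identity $\la\bv^0,\frac{\partial f}{\partial\bv}(\bv^0,\q)\ra=0$ turns (\ref{eq:g}) into
$$
\g(\bv^0,\q)=\kappa_0\Big(\big(1-\tfrac{2\theta}{\pi}\big)\q-\w^*\Big).
$$
Write $\x^t=r_t\q+\bu^t$ with $\bu^t\perp\q$, so that $r_0=1$ and $\bu^0=\0$. As long as the direction remains $\q$, the second layer stays at $\bv^0$, and
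$$
r_{t+1}=r_t+\eta\kappa_0\Big(\cos\theta-1+\frac{2\theta}\pi\Big)\ge r_t,\qquad
\|\bu^{t+1}\|\le(1-\rho)\|\bu^t\|+\eta\kappa_0 .
$$
The first inequality uses the concavity of the cosine on $[0,\pi/2]$. It follows that $r_{t+1}\ge1$ and $\|\bu^{t+1}\|\le\eta\kappa_0/\rho$. Since $\cS$ is finite, there is $c_0>0$ such that $\q$ is the unique maximizer of $\la r\q+\bu,\cdot\ra$ whenever $r\ge1$ and $\|\bu\|\le c_0$. For $\eta\le c_0\rho/\kappa_0$, induction gives $\q^t=\q$ and $\bv^t=\bv^0$ for all $t$.
\end{proof}

\end{document}
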